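# Order-Optimal Ambiguity Radii for $\mathcal L_1$ Distributionally Robust Adaptive Control

Claude

*Autonomous unpublished manuscript*

*Worst-Case Rates for Contracting Systems*

**Abstract.** The $\mathcal L_1$-DRAC controller of Gahlawat, Karumanchi and Hovakimyan keeps the law of an uncertain Itô process in a Wasserstein ball around the law of a contracting nominal model. Their radius is $O(q^2)$ in the Wasserstein order $q$, needs a tuning that depends on $q$, and cannot be tuned to zero. We improve all three features.

First, we keep their controller and their growth and stability assumptions. For sub-exponential initial states, one tuning gives radius $O(q)$ for all $q\ge2$. With probability $1-\delta$, the deviation is $O(\log(T/\delta))$ over the whole horizon $[0,T]$.

Second, we add a randomized signal to the filter input that restores the nominal noise. For matched uncertainties of at most linear growth and equal initial states in $L_q$, the radius becomes $O(h^{1/4})$ uniformly in time. Here $h=2T_s+1/\omega$ combines the sampling period and the bandwidth. The radius is $O(h^{1/2})$ if the nominal drift is globally Lipschitz. These rates require the nominal noise to be matched, or $L_p$-Lipschitz with $(q-1)L_p^2<2\lambda$, where $\lambda$ is the contraction rate.

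Examples show that no sampled-data controller improves these worst-case exponents, and that none guarantees a vanishing radius when $L_p^2>2\lambda$.

## 1 Introduction

Planners and learned policies are designed on a nominal stochastic model and then run on a plant with a different drift and diffusion. Chance constraints survive this transfer if the true law is known to stay near the nominal law. The certified distance, called the *ambiguity radius*, determines how much the planner must tighten its constraints.

Gahlawat, Karumanchi and Hovakimyan [1] showed that $\mathcal L_1$ adaptive control [2] provides such a radius without samples from the true law. We ask how small the radius can be made.

Two things separate their certificate from the best possible one. One is a loss in the moment estimates. The other lies in the controller: at high bandwidth it cancels all noise in the input channel, including the noise that the nominal model is supposed to have. We remove both, and prove lower bounds that match the resulting rates.

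### 1.1 Prior art

***(i) Distributionally robust adaptive control:*** The closest result is [1, Thm. 4.1]. For each even order $q$, it selects a bandwidth and a sampling period and certifies a radius $O(q^2)$. This gives a deviation $O(\log^2(1/\delta))$ at each fixed time. The diffusion uncertainty must be Hölder continuous with at most square-root growth. The radius is at least $\Delta_p/\sqrt\lambda$ for every tuning, where $\Delta_p$ bounds the nominal diffusion. Later work uses this certificate in covariance steering, planning and imitation learning [3–6]. We know of no sharper version.

***(ii) Contraction and concentration:*** Mean-square and Wasserstein estimates for contracting diffusions appear in [7, 8]. Sub-Gaussian state and trajectory bounds for known systems with bounded diffusion appear in [9, 10]. As in [10], we pass to long horizons through short time windows. Those results do not treat an adaptive loop or unbounded uncertainty.

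***(iii) Noise compensation:*** Mellone and Scarciotti [11, 12] estimate past Brownian increments from measurements and compensate for them, recovering ideal tracking as the sampling period vanishes. Our target is a prescribed stochastic law, and our diffusion coefficient is unknown.

***(iv) Tools:*** Subtracting a fast variable from the state is standard in singular perturbation theory [13]. Our moment lemma follows Zakai's argument [14]. Completing an observed noise to a Brownian motion by projections comes from the martingale representation theorem [15, Thm. 3.4.2]. The exponent $1/4$ is familiar from discretizations of equations with monotone drift [16].

### 1.2 Contributions

***(i)*** We give a **computable certificate**, condition (7), valid for real $q\ge2$ and all $t\ge0$. The uncertainties need **no continuity**, and the diffusion uncertainty may **grow linearly**, subject to a stability margin on the unmatched part (Theorem 4.1).

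***(ii)*** For the controller and growth class of [1], with sub-exponential initial states, we reduce $q^2$ to $q$ and $\log^2(1/\delta)$ to $\log(1/\delta)$ with **one tuning**. We also bound **entire trajectories** (Corollary 4.1).

***(iii)*** For matched uncertainties and equal initial states, **noise restoration makes the radius vanish**, provided that the nominal noise is matched or its Lipschitz constant is dominated by the contraction rate (Corollary 4.2).

***(iv)*** We prove **matching worst-case lower bounds**. They hold even for randomized sampled-data controllers that know the uncertainty (Theorem 4.2).

### 1.3 Article Organization

Section 2 gives the setting and Section 3 the controller. Section 4 proves the upper bounds and states the lower bounds. Section 5 concludes. Appendix A contains the moment lemma and Appendix B the lower-bound constructions. No result of [1] is used in the proofs.

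### 1.4 Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $A^+$ for the Moore–Penrose inverse. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The Wasserstein distance of order $q$ is $\mathsf W_q$. The filtration $(\mathcal F_t)$ satisfies the usual conditions.

## 2 Systems, Assumptions, and Problem Statement

### 2.1 The Systems

Let $V=(W,B)$ be a $2d$-dimensional $(\mathcal F_t)$-Brownian motion. The component $W$ drives the plant, and $B$ is an auxiliary noise that the controller may use.

**Definition 1 (Processes).** The **true** and **nominal** processes in $\mathbb R^n$ satisfy
$$
\begin{aligned}
dX_t&=\big(f(t,X_t)+g(t)U_t+\Lambda_\mu(t)\big)dt+\big(p(t,X_t)+\Lambda_\sigma(t)\big)dW_t,\\
dX^\star_t&=f(t,X^\star_t)\,dt+p(t,X^\star_t)\,dW^\star_t .
\end{aligned}\tag{1}
$$
The functions $f,g,p$ are known. The uncertainties $\Lambda_\mu,\Lambda_\sigma$ are unknown progressively measurable processes. The initial states are $\mathcal F_0$-measurable, and $W^\star$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion. We denote the laws at time $t$ by $\mathbb X_t,\mathbb X_t^\star$ and set $D_t=X_t-X_t^\star$.

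We also write
$$
d\Lambda=\Lambda_\mu\,dt+\Lambda_\sigma\,dW,\qquad d\Sigma=dX-(f+gU)\,dt=d\Lambda+p(t,X_t)\,dW .
$$
The process $\Sigma$ is determined by the measured state and the applied input.

### 2.2 Assumptions

**Assumption 1 (Nominal system).** The maps $f,p$ are Borel and locally Lipschitz in $x$, uniformly in $t$. For some $\lambda>0$,
$$
\langle x-y,f(t,x)-f(t,y)\rangle\le-\lambda|x-y|^2,\qquad |f(t,x)|\le\Delta_f(1+|x|),\qquad |p(t,x)|\le\Delta_p .
$$
The matrix $g$ is $C^1$ with full column rank. With $\Theta=g^+$, we have $\|g\|\le\Delta_g$, $\|\dot g\|\le\Delta_{\dot g}$ and $\|\Theta\|\le\Delta_\Theta$.

The nominal equation then has a unique strong solution, whose law does not depend on the choice of $W^\star$.

**Assumption 2 (Uncertainties).** For some $\beta\in[0,1]$,
$$
|\Lambda_\mu(t)|\le\Delta_\mu(1+|X_t|),\qquad|\Lambda_\sigma(t)|\le\Delta_\sigma(1+|X_t|)^\beta .
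$$

Let $P=I-g\Theta$ be the orthogonal projection onto the unactuated directions. With $p$ evaluated at $(t,X_t)$, define
$$
\Pi=(Pp)^+Pp,\qquad K=\Theta p\,(Pp)^+ .
$$
The next assumption involves a matrix $Q$, equal to $P$ or $P+gK$ according to the controller mode in Definition 2.

**Assumption 3 (Unmatched part).** For some $\Delta_\mu^\perp\in[0,\Delta_\mu]$ and $\Delta_\sigma^\perp\in[0,\Delta_\sigma]$,
$$
|Q\Lambda_\mu(t)|\le\Delta_\mu^\perp(1+|X_t|),\qquad|Q\Lambda_\sigma(t)|\le\Delta_\sigma^\perp(1+|X_t|)^\beta .
$$

The uncertainties are **matched** if $P\Lambda_\mu=0$ and $P\Lambda_\sigma=0$. Since $Q=QP$ for both choices of $Q$, Assumption 3 then holds with $\Delta_\mu^\perp=\Delta_\sigma^\perp=0$.

**Assumption 4 (Used only where stated).** $|f(t,x)-f(t,y)|\le L_f|x-y|$.

**Remark 2.1.** The hypotheses of [1] imply Assumptions 1–3 with $Q=P$, $\beta=1/2$ and $\Delta_\mu^\perp<\lambda$. Our $\Delta_\mu^\perp$ corresponds to the product $\Delta_g^\perp\Delta_\mu^\perp$ there. Assumption 4 is optional in [1] as well.

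For $X_0^\star\in L_q$, put $M=M_q=1+\sup_t\|X_t^\star\|_q$. Since $2\langle x,f(t,x)\rangle\le-\lambda|x|^2+\Delta_f^2/\lambda$, Lemma A.1 gives
$$
M_q\le1+\|X_0^\star\|_q+\Delta_f/\lambda+\Delta_p\sqrt{q/\lambda}.\tag{2}
$$

### 2.3 Problem Statement

We seek a feedback with three properties.

***Condition 1:*** $\mathsf W_q(\mathbb X_t,\mathbb X_t^\star)$ has a computable bound for all $t\ge0$, in which the initial mismatch decays exponentially.

***Condition 2:*** A comparable bound holds for $\sup_{t\le T}|D_t|$.

***Condition 3:*** For matched uncertainties, the remaining radius can be made arbitrarily small.

## 3 $\mathcal L_1$-DRAC with Noise Restoration: Design

### 3.1 Architecture and Definition

Fix $\omega,T_s,\lambda_s>0$ and set $t_i=iT_s$. Starting from $\hat X_0=X_0$ and $U_0=0$, define on $[t_i,t_{i+1})$
$$
\begin{aligned}
d\hat X&=\big(-\lambda_s(\hat X-X)+f(t,X)+gU+\hat\Lambda_i\big)dt &&\text{(predictor)},\\
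\hat\Lambda_i&=\lambda_s(1-e^{\lambda_sT_s})^{-1}(\hat X_{t_i}-X_{t_i})&&\text{(adaptation law)},\\
\dot U&=-\omega(U+v_i)&&\text{(low-pass filter)},
\end{aligned}\tag{3}
$$
where $v_0=0$ and
$$
v_i=\Theta(t_i)\hat\Lambda_i-\frac{R_{t_i}-R_{t_{i-1}}}{T_s},\qquad i\ge1 .
$$
For $R=0$ this is exactly the controller of [1]. The **restoration signal** $R$, with $R_0=0$, is our only addition.

**Definition 2 (Modes).** Each mode specifies $R$, together with $W^\star$, $Q$ and two numbers $\nu_0,\nu_1\ge0$ used in the analysis.

- **Mode O (original).** $R=0$, $W^\star=B$, $Q=P$ and $(\nu_0,\nu_1)=(\sqrt2\Delta_p,0)$.
- **Mode S (simulated), available when $Pp\equiv0$.** The controller simulates $X^\star$ with $W^\star=B$ and uses $dR=\Theta p(t,X_t^\star)\,dB$. Here $Q=P$ and $\nu_0=\nu_1=0$.
- **Mode M (measured).** With $p=p(t,X_t)$,
$$
dR=K\,d\Sigma+\Theta p(I-\Pi)\,dB,\qquad dW^\star=\Pi\,dW+(I-\Pi)\,dB,\qquad Q=P+gK .
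$$
Here $(\nu_0,\nu_1)$ is any pair with $|p(t,x)-p(t,y)|\le\nu_0+\nu_1|x-y|$. The pair $(2\Delta_p,0)$ always qualifies.

Mode S is available for every fully actuated system. In mode M, the first term of $dR$ reproduces the correlation between matched and unmatched nominal noise, and the second supplies the remaining variance. Since $\Pi$ is an orthogonal projection, $W^\star$ is a Brownian motion by Lévy's characterization.

**Proposition 3.1.** *In each mode there are progressive processes $\tilde p,N$ with $|\tilde p_t|\le\Delta_p$ and $|N_t|\le\nu_0+\nu_1|D_t|$ such that*
$$
dR=\Theta Q\,d\Lambda+\Theta\tilde p\,dW^\star,\qquad
P\,d\Sigma+g\,dR-p(t,X^\star)\,dW^\star=Q\,d\Lambda+N\,dV.\tag{4}
$$

*Proof.* We use $\Theta P=0$ and $\Theta g=I$. In mode O take $\tilde p=0$ and $N=[Pp(t,X),\,-p(t,X^\star)]$. In mode S we have $g\Theta p=p$, so take $\tilde p=p(t,X^\star)$ and $N=0$.

In mode M we have $K=\Theta Q$ and $Kp=\Theta p\Pi$. This gives the first identity with $\tilde p=p(t,X)$. By Assumption 3, it also shows that $\int K\,d\Sigma$ is well defined even if $K$ is unbounded. Since $Pp\Pi=Pp$, we have $Pp\,dW=Pp\,dW^\star$. Hence $P\,d\Sigma+g\,dR=Q\,d\Lambda+p(t,X)\,dW^\star$. Take $N=(p(t,X)-p(t,X^\star))[\Pi,\ I-\Pi]$. ∎

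**Remark 3.1 (Solutions).** On each sampling period, the input is determined at the start of that period. If the uncertainties are locally Lipschitz functions of the state, the closed loop therefore has a unique strong solution, constructed period by period. For less regular uncertainties we do not assert existence or uniqueness. Our estimates hold for every solution, weak or strong.

### 3.2 Parameters

The bandwidth and sampling period enter our bounds only through
$$
h=2T_s+1/\omega .
$$
Fix $q\ge2$ and put $c_0=\Delta_g\Delta_\Theta(\lambda_s+\Delta_\Theta\Delta_{\dot g})$. For $r>0$ define
$$
\begin{aligned}
b(r)&=\Delta_\mu(M+r),\qquad\sigma(r)=\Delta_p+\Delta_\sigma(M+r)^\beta,\\
\chi(r)&=11\Delta_g\Delta_\Theta\big(h\,b(r)+\sqrt{qh}\,\sigma(r)\big),\\
\alpha(r)&=\Delta_\mu^\perp(M+r)+c_0h\,b(r)+(2\lambda+c_0)\chi(r),\\
\varsigma(r)&=\nu_0+\nu_1r+\Delta_\sigma^\perp(M+r)^\beta+c_0h\,\sigma(r).
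\end{aligned}\tag{5}
$$
Let $F(r)=\Delta_f(2M+r)$, or $F(r)=L_fr$ under Assumption 4, and set
$$
\Psi(r)=(r+\chi(r))\alpha(r)+\chi(r)F(r)+\tfrac{q-1}2\varsigma(r)^2.\tag{6}
$$
The function $F$ and those in (5) are nondecreasing, and their ratios to $r$ are nonincreasing. Hence $\Psi(r)/r^2$ is nonincreasing.

The **design condition** for a radius $\rho>0$ and a decay rate $\gamma\in(0,\lambda)$ is
$$
2\gamma h\le1,\qquad\chi(\rho)<\rho,\qquad\Psi(\rho)<(\lambda-\gamma)\big(\rho-\chi(\rho)\big)^2.\tag{7}
$$
We show that it is feasible under the **stability margin**
$$
\Delta_\mu^\perp+\tfrac{q-1}2\ell^2\le\lambda-2\gamma,\qquad\ell=\nu_1+\mathbf 1_{\{\beta=1\}}\Delta_\sigma^\perp.\tag{8}
$$
Put $\eta=hM+\sqrt{qh}\,M^\beta$ and
$$
\begin{aligned}
\varrho_\perp&=\Delta_\mu^\perp M+\sqrt q\,\big(\nu_0+\Delta_\sigma^\perp M^\beta\big)+\big(\sqrt q\,\Delta_\sigma^\perp\big)^{1/(1-\beta)},\\
\varrho_h&=\eta+\sqrt{\eta M}+\big(\sqrt{qh}\big)^{1/(1-\beta)}.
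\end{aligned}\tag{9}
$$
**Under Assumption 4, the term $\sqrt{\eta M}$ is omitted. If $\beta=1$, the two terms with exponent $1/(1-\beta)$ are omitted.**

By *the data* we mean $\gamma$, $\lambda_s$, the constants displayed in Assumptions 1–2, and $L_f$ when it is used. The data do not include $q$, $\nu_0$, $\nu_1$, the dimensions, the initial states or any local Lipschitz constant. In the proofs of the upper bounds, $c$ denotes a constant depending only on the data.

**Proposition 3.2 (Feasibility).** *Assume (8), and let $\varepsilon\in(0,1)$ be sufficiently small in terms of the data. If $\beta<1$, let $h\le\varepsilon^2$ and $\rho=\varepsilon^{-1/(1-\beta)}(\varrho_\perp+\varrho_h)$. If $\beta=1$, let $qh\le\varepsilon^2$ and $\rho=\varepsilon^{-1}(\varrho_\perp+\varrho_h)$. Then (7) holds, $\chi(\rho)\le\rho/2$, and*
$$
\Upsilon(r):=h(M+r)+\sqrt{qh}\,(M+r)^\beta\le3\varepsilon r\qquad(r\ge\rho).\tag{10}
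$$

*Proof.* Each of $\eta$, $h\rho$ and $\sqrt{qh}\,\rho^\beta$ is at most $\varepsilon\rho$. Subadditivity of $r\mapsto r^\beta$ gives (10) at $r=\rho$, and hence for $r\ge\rho$.

Since $M\ge1$, we have $\chi\le c\Upsilon$. The definition of $\varrho_\perp$ and the inequality $\sqrt q\,h\le\sqrt{qh}$ then give
$$
\chi(\rho)\le c\varepsilon\rho,\qquad\alpha(\rho)\le(\Delta_\mu^\perp+c\varepsilon)\rho,\qquad\sqrt{q-1}\,\varsigma(\rho)\le(\sqrt{q-1}\,\ell+c\varepsilon)\rho .
$$
We also have $\chi(\rho)F(\rho)\le c\varepsilon\rho^2$. Under Assumption 4, or if $\rho\ge M$, this follows from $F(\rho)\le c\rho$. In the remaining case, $\chi(\rho)\le c\eta$, $F(\rho)\le cM$ and $\eta M\le\varepsilon^2\rho^2$.

By (8), $\sqrt{q-1}\,\ell\le\sqrt{2\lambda}$, and therefore $\Psi(\rho)\le(\lambda-2\gamma+c\varepsilon)\rho^2$. For small $\varepsilon$ this is less than $(\lambda-\gamma)(1-c\varepsilon)^2\rho^2$. The other requirements also hold for small $\varepsilon$. ∎

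## 4 $\mathcal L_1$-DRAC with Noise Restoration: Analysis

We proceed in two steps. We first bound the part of the accumulated disturbance that the input has not yet cancelled. Subtracting this residual from the error leaves an equation in which $U$ does not appear, and we apply contraction to that equation. Assumptions 1–3 hold throughout Sections 4.1–4.2, and $X_0,X_0^\star\in L_q$.

### 4.1 Performance Analysis: Residual Process

Let $\bar s$ be the first sampling instant not smaller than $s$, and put
$$
H(s)=\frac{\lambda_sT_s}{e^{\lambda_sT_s}-1}\,e^{-\lambda_s(\bar s-s)}\,\Theta(\bar s),\qquad\mathcal E=g(\Theta-H).
$$
The scalar factor in $H$ lies in $[e^{-2\lambda_sT_s},1]$. Also, $\dot\Theta=-\Theta\dot g\Theta+\Theta\Theta^\top\dot g^\top P$ has norm at most $2\Delta_\Theta^2\Delta_{\dot g}$. Hence
$$
\|H\|\le\Delta_\Theta,\qquad\|\mathcal E\|\le2T_sc_0\le c_0h.\tag{11}
$$

**Definition 3 (Residual process).** Set
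$$
\Gamma_t=\int_0^tH\,d\Sigma-R_t,\qquad\xi_t=\Gamma_t+\int_0^tU_s\,ds .
$$

By (4),
$$
d\Gamma=(H-\Theta Q)\,d\Lambda+Hp\,dW-\Theta\tilde p\,dW^\star .
$$
Thus $d\Gamma=\Gamma^\mu dt+\Gamma^\sigma dV$, where
$$
|\Gamma_t^\mu|\le2\Delta_\Theta\Delta_\mu(1+|X_t|),\qquad|\Gamma_t^\sigma|\le2\Delta_\Theta\big(\Delta_p+\Delta_\sigma(1+|X_t|)^\beta\big).\tag{12}
$$

**Proposition 4.1.** *There are deterministic kernels with*
$$
\xi_t=\int_0^tk_0(t,s)\,d\Gamma_s,\qquad U_t=-\int_0^tk_1(t,s)\,d\Gamma_s,
$$
$$
0\le k_0(t,s)\le e^{1-(t-s)/h},\qquad0\le k_1(t,s)\le\tfrac3h\,e^{1-(t-s)/h}.
$$
*Moreover, $\sup_{t\le T}\|X_t\|_q<\infty$ for every $T<\infty$.*

*Proof.* On $[t_{i-1},t_i)$, the prediction error $\tilde X=\hat X-X$ satisfies $d\tilde X=(-\lambda_s\tilde X+\hat\Lambda_{i-1})dt-d\Sigma$. In the variation-of-constants formula at $t_i$, the adaptation law cancels the contribution of $\tilde X_{t_{i-1}}$, as observed in [1]. Therefore
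$$
\tilde X_{t_i}=-\int_{t_{i-1}}^{t_i}e^{-\lambda_s(t_i-s)}d\Sigma_s,\qquad v_i=\frac{\Gamma_{t_i}-\Gamma_{t_{i-1}}}{T_s}.
$$
Solving the filter equation gives the finite sum
$$
U_t=-\sum_{i\ge1}\varphi(t-t_i)(\Gamma_{t_i}-\Gamma_{t_{i-1}}),\qquad\varphi(u)=\frac{\omega}{T_s}\int_0^{\min(u,T_s)}e^{-\omega(u-v)}dv,\tag{13}
$$
with $\varphi(u)=0$ for $u\le0$.

The function $\varphi$ is the density of the sum of a uniform variable on $[0,T_s]$ and an independent exponential variable of rate $\omega$. Let $\Phi(u)=\int_u^\infty\varphi$. Formula (13) and its time integral give the two representations, with $k_1(t,s)=\varphi(t-\bar s)$ and $k_0(t,s)=\Phi(t-\bar s)$.

We have
$$
\Phi(u)\le\min\{1,e^{-\omega(u-T_s)}\},\qquad\varphi(u)\le\min\{\omega,T_s^{-1}\}\min\{1,e^{-\omega(u-T_s)}\}.
$$
The kernel bounds follow from $\bar s\le s+T_s$, from $\min\{\omega,T_s^{-1}\}\le3/h$, and from $\min\{1,e^{-\omega(u-2T_s)}\}\le e^{1-u/h}$. The last inequality is trivial for $u\le h$. For $u>h$ it holds because $\omega\ge1/h$ and $2T_s\le h$.

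Finally, suppose that $X_{t_i}$ and $\Gamma_{t_0},\dots,\Gamma_{t_i}$ lie in $L_q$. By (13), so does $\sup_{[t_i,t_{i+1}]}|U|$. The standard linear-growth moment estimate for (1) bounds $\|X_t\|_q$ on this period, and (12) gives $\Gamma_{t_{i+1}}\in L_q$. Induction completes the proof. ∎

**Lemma 4.1.** *Let $2\gamma h\le1$. Suppose that $\|D_t\|_q\le w(t)$ on $[0,T]$, where $w>0$ and $w(s)\le e^{\gamma(t-s)}w(t)$ for $s\le t$. Then on $[0,T]$,*
$$
\Delta_g\|\xi_t\|_q\le\chi(w(t)),\qquad\Delta_g\|U_t\|_q\le\tfrac3h\,\chi(w(t)).
$$

*Proof.* We have $\|1+|X_s|\|_q\le M+w(s)$. By (12) and Jensen's inequality, for $s\le t$,
$$
\|\Gamma_s^\mu\|_q\le2\Delta_\Theta e^{\gamma(t-s)}b(w(t)),\qquad\|\Gamma_s^\sigma\|_q\le2\Delta_\Theta e^{\gamma(t-s)}\sigma(w(t)).
$$
Also $k_0(t,s)e^{\gamma(t-s)}\le e^{1-(t-s)/(2h)}$. The integral of this bound over $s\le t$ is at most $2eh$, and that of its square is at most $e^2h$. Minkowski's inequality and (A.1) give
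$$
\|\xi_t\|_q\le2\Delta_\Theta\big(2eh\,b(w(t))+e\sqrt{qh}\,\sigma(w(t))\big).
$$
Since $4e<11$, the first claim follows. The same calculation with $k_1$ gives the second. ∎

### 4.2 Performance Analysis: True Process

**Lemma 4.2 (Certificate).** *Assume (7) and put $\epsilon=\chi(\rho)/\rho$. Then for all $t\ge0$,*
$$
\|D_t\|_q\le w(t):=\max\Big\{\rho,\ \frac{e^{-\gamma t}\|D_0\|_q}{1-\epsilon}\Big\}.
$$

*Proof.* **Step 1: eliminating the input.** Let $\zeta=g\xi$ and $Z=D-\zeta$, so that $Z_0=D_0$. Write $\tilde f=f(t,X)-f(t,X^\star)$. Then
$$
dD=(\tilde f+gU)dt+d\Sigma-p(t,X^\star)dW^\star,\qquad d\zeta=(\dot g\xi+gU)dt+gH\,d\Sigma-g\,dR .
$$
Subtract, and use $I-gH=P+\mathcal E$ and (4). This gives $dZ=Z^\mu dt+Z^\sigma dV$ with
$$
Z^\mu=\tilde f-\dot g\xi+(Q+\mathcal E)\Lambda_\mu,\qquad Z^\sigma=N+\big[\,Q\Lambda_\sigma+\mathcal E(p+\Lambda_\sigma),\ 0\,\big].
$$

Contraction and the inequality $|D|^2\ge|Z|^2-2|Z||\zeta|$ give
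$$
\langle Z,\tilde f\rangle=\langle D,\tilde f\rangle-\langle\zeta,\tilde f\rangle\le-\lambda|Z|^2+2\lambda|Z||\zeta|+|\zeta||\tilde f| .
$$
Moreover, $|\dot g\xi|=|\dot g\Theta\zeta|\le c_0|\zeta|$, because $\Delta_g\Delta_\Theta\ge1$. Hence
$$
2\langle Z,Z^\mu\rangle+(q-1)|Z^\sigma|^2\le-2\lambda|Z|^2+2G,\tag{14}
$$
where
$$
G=|Z|\big((2\lambda+c_0)|\zeta|+|(Q+\mathcal E)\Lambda_\mu|\big)+|\zeta||\tilde f|+\tfrac{q-1}2|Z^\sigma|^2 .
$$

**Step 2: closing the estimate.** Fix $T$ and let $\kappa=\sup_{t\le T}\|D_t\|_q/w(t)$. This is finite by Proposition 4.1 and (2). Suppose that $\kappa>1$, and put $\bar w=\kappa w\ge\rho$.

Lemma 4.1 gives $\|\zeta_t\|_q\le\chi(\bar w(t))\le\epsilon\bar w(t)$ on $[0,T]$. By the assumptions and (11), on the same interval,
$$
\|Z\|_q\le\bar w+\chi(\bar w),\qquad\|\tilde f\|_q\le F(\bar w),\qquad\|Z^\sigma\|_q\le\varsigma(\bar w),
$$
and the factor multiplying $|Z|$ in $G$ has $L_q$ norm at most $\alpha(\bar w)$. The Cauchy–Schwarz inequality yields
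$$
\|G_t\|_{q/2}\le\Psi(\bar w(t))\le\psi\,\bar w(t)^2,\qquad\psi:=\Psi(\rho)/\rho^2 .
$$

Apply Lemma A.1 to (14). Use $\bar w(s)\le e^{\gamma(t-s)}\bar w(t)$ and $\|D_0\|_q\le(1-\epsilon)e^{\gamma t}\bar w(t)/\kappa$. With $\vartheta=e^{-2(\lambda-\gamma)t}$, we obtain
$$
\|Z_t\|_q^2\le\bar w(t)^2\Big[\vartheta\,\frac{(1-\epsilon)^2}{\kappa^2}+(1-\vartheta)\frac{\psi}{\lambda-\gamma}\Big]\le a^2\bar w(t)^2,
$$
where $a=\max\{(1-\epsilon)/\kappa,\sqrt{\psi/(\lambda-\gamma)}\}$. By (7) and $\kappa>1$, we have $a+\epsilon<1$. But $\|D_t\|_q\le(a+\epsilon)\kappa w(t)$ on $[0,T]$, which contradicts the definition of $\kappa$. Hence $\kappa\le1$, and $T$ was arbitrary. ∎

The main result adds a trajectory bound to this certificate.

**Theorem 4.1.** *Use controller (3) in any mode of Definition 2, under Assumptions 1–3. Let $q\ge2$ be real, let $X_0,X_0^\star\in L_q$, and let $\gamma>0$ satisfy (8). There are $h_0\in(0,1)$ and $C<\infty$, depending only on the data, with the following property. Suppose that $h\le h_0$ if $\beta<1$, or $qh\le h_0$ if $\beta=1$. With $\varrho_\perp,\varrho_h$ from (9), put*
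$$
w_q(t)=\max\big\{C(\varrho_\perp+\varrho_h),\ 2e^{-\gamma t}\|X_0-X_0^\star\|_q\big\}.
$$
*Then every solution satisfies, for all $t\ge0$ and $T>0$,*
$$
\mathsf W_q(\mathbb X_t,\mathbb X_t^\star)\le\|D_t\|_q\le w_q(t),\qquad\text{(Distributional bound)}\tag{15}
$$
$$
\Big\|\sup_{t\le T}\frac{|D_t|}{w_q(t)}\Big\|_q\le4\lceil T/h\rceil^{1/q},\qquad\text{(Trajectory bound)}\tag{16}
$$
$$
\|U_t\|_q\le C\Big(M+w_q(t)+\sqrt{q/h}\,(M+w_q(t))^\beta\Big).\qquad\text{(Input bound)}\tag{17}
$$

*Proof.* Take $h_0=\varepsilon^2$, and let $C$ be the factor defining $\rho$ in Proposition 3.2. That proposition and Lemma 4.2 give (15). Lemma 4.1 with $w=w_q$ gives $h\|U_t\|_q\le c\Upsilon(w_q(t))$. This is (17) once $\varepsilon$ is small enough that $C\ge c$.

For (16), integrate (1) over a window $[u,u+h]$, and recall that $w_q$ is nonincreasing. By linear growth and the input bound, the drift terms contribute at most $c\Upsilon(w_q(u))$ to the $L_q$ norm of the maximal increment of $D$. By Doob's inequality and (A.1), the stochastic integrals contribute at most $2\sqrt{qh}\,(\sigma(w_q(u))+\Delta_p)$. Therefore, by (10),
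$$
\Big\|\sup_{t\in[u,u+h]}|D_t-D_u|\Big\|_q\le c\Upsilon(w_q(u))\le3c\varepsilon\,w_q(u)\le w_q(u)
$$
for small $\varepsilon$.

On the window, $w_q(t)\ge e^{-1/2}w_q(u)$. The supremum of $|D_t|/w_q(t)$ over the window thus has $L_q$ norm at most $2\sqrt e<4$. Summing $q$th moments over $\lceil T/h\rceil$ windows proves (16). ∎

If the initial states are optimally coupled, then $\|X_0-X_0^\star\|_q=\mathsf W_q(\mathbb X_0,\mathbb X_0^\star)$. In modes O and M this is only a choice in the analysis. In mode S the controller must initialize its simulation accordingly.

Markov's inequality turns (15) and (16) into
$$
\begin{aligned}
\mathbb P\big(|D_t|>e\,w_q(t)\big)&\le\delta&&\text{if }q\ge\log(1/\delta),\\
\mathbb P\big(\exists\,t\le T:\ |D_t|>4e\,w_q(t)\big)&\le\delta&&\text{if }q\ge\log(\lceil T/h\rceil/\delta).
\end{aligned}\tag{18}
$$

**Corollary 4.1 (Original controller).** *Use mode O with $\beta<1$ and $\Delta_\mu^\perp<\lambda$, and put $\theta=1/(2-2\beta)$. Suppose that $\|X_0\|_q+\|X_0^\star\|_q\le Aq^\theta$ for all $q\ge2$. There are $h_0,C'>0$ such that, for all $h\le h_0$, $q\ge2$, $t\ge0$, $T>0$ and $\delta\in(0,1)$,*
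$$
\mathsf W_q(\mathbb X_t,\mathbb X_t^\star)\le C'q^\theta,\qquad\mathbb P\big(|D_t|>C'\log^\theta(2/\delta)\big)\le\delta,
$$
$$
\mathbb P\Big(\sup_{t\le T}|D_t|>C'\log^\theta\big(2\lceil T/h\rceil/\delta\big)\Big)\le\delta .
$$
*For the growth class of [1], $\beta=1/2$ and $\theta=1$.*

*Proof.* Here $\ell=0$, so (8) holds for every $q$ with $\gamma=(\lambda-\Delta_\mu^\perp)/2$. By (2), $M_q=O(q^\theta)$. Since $1/2+\beta\theta=\theta$, every term of (9) is $O(q^\theta)$. Apply (15), and apply (18) with the smallest admissible $q\ge2$. ∎

**Corollary 4.2 (Vanishing radius).** *Let the uncertainties be matched, with any $\beta\in[0,1]$, and let $X_0=X_0^\star\in L_q$. Suppose that either $Pp\equiv0$ and mode S is used, or $p$ is $L_p$-Lipschitz in $x$ with $(q-1)L_p^2<2\lambda$ and mode M is used.*

*(a) As $h\to0$, we have $\sup_t\|U_t\|_q=O(h^{-1/2})$ and*
$$
\sup_{t\ge0}\mathsf W_q(\mathbb X_t,\mathbb X_t^\star)=\begin{cases}O(h^{1/4})&\text{in general},\\O(h^{1/2})&\text{under Assumption 4.}\end{cases}
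$$

*(b) Suppose also that Assumption 4 holds, $\beta=0$, $X_0$ is sub-Gaussian and, in mode M, $L_p=0$. Then there are $h_0,C'>0$ such that, for $h\le h_0$, the radius is at most $C'\sqrt{qh}$ for every $q\ge2$. Moreover, for all $T>0$ and $\delta\in(0,1)$,*
$$
\mathbb P\Big(\sup_{t\le T}|D_t|>C'\sqrt{h\log(2\lceil T/h\rceil/\delta)}\Big)\le\delta .
$$

*(c) If $X_0$ has all moments, the condition $L_p^2<2\lambda$ suffices in mode M for $\sup_t\mathsf W_q(\mathbb X_t,\mathbb X_t^\star)\to0$ in every order $q$.*

*Proof.* In mode M take $(\nu_0,\nu_1)=(0,L_p)$. In both modes $\varrho_\perp=0$, and (8) holds for some $\gamma>0$. Since $\eta=O(\sqrt h)$, Theorem 4.1 gives (a).

In (b), the choice $\gamma=\lambda/2$ works for all $q$. Also $M_q=O(\sqrt q)$, so $\varrho_h=O(\sqrt{qh})$. Apply (15) and (18).

For (c), the case $q=2$ gives $\sup_t\|D_t\|_2\to0$. Theorem 4.1 in order $2q$ with $(\nu_0,\nu_1)=(2\Delta_p,0)$ bounds $\sup_t\|D_t\|_{2q}$ for the same process, uniformly in small $h$. Interpolate by Hölder's inequality. ∎

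### 4.3 Performance Limits

Call an input **sampled** if its paths are locally integrable and its restriction to each $[t_i,t_{i+1})$ is $\mathcal F_{t_i}$-measurable. Such an input may be randomized and arbitrarily large, and it may be designed with knowledge of the uncertainty. Controller (3) is sampled in every mode, and $h=3T_s$ when $\omega=1/T_s$.

**Theorem 4.2.** *Let $T_s\le1$. Each system below satisfies Assumptions 1–2 with $\lambda=1$, $\Lambda_\mu=0$ and all constants $\Delta$ at most $2$, and has deterministic $X_0=X_0^\star$. In (b)–(d), $\Lambda_\sigma$ is constant and matched. The constant $c>0$ is absolute, except that in (a) it depends on $\beta$.*

*(a) For each $\beta<1$ there is a system on which every input gives*
$$
\liminf_{t\to\infty}\mathsf W_q(\mathbb X_t,\mathbb X_t^\star)\ge cq^\theta,\qquad\liminf_{t\to\infty}\mathbb P\big(|D_t|>c\log^\theta(1/\delta)\big)>\delta
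$$
*for all $q\ge2$ and all small $\delta$, where $\theta=1/(2-2\beta)$.*

*(b) There is a system with $p=0$ and $L_f=1$ on which every sampled input gives*
$$
\mathsf W_q(\mathbb X_{t_i},\mathbb X_{t_i}^\star)\ge c\sqrt{qT_s},\qquad\mathbb P\Big(\sup_{t\le T}|D_t|>c\sqrt{T_s\log\tfrac{T}{T_s\delta}}\Big)>\delta
$$
*for $i\ge1$, $q\ge2$, $T\ge T_s$ and $\delta\le1/4$. On the same system, every progressive input with $\sup_t\|U_t\|_2\le u$ gives $\sup_t\mathsf W_2(\mathbb X_t,\mathbb X_t^\star)\ge1/(2+2u)$.*

*(c) There is a system with $p=0$, whose drift depends on $T_s$, on which every sampled input gives $\mathsf W_1(\mathbb X_t,\mathbb X_t^\star)\ge cT_s^{1/4}$ for all $t\ge2$.*

*(d) For every $L>\sqrt2$ there is a system with $L_f=1$ and $L$-Lipschitz $p$ on which every sampled input gives $\liminf_{t\to\infty}\mathsf W_1(\mathbb X_t,\mathbb X_t^\star)\ge1$.*

*Proof.* See Appendix B. ∎

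### 4.4 Discussion

*Sharpness.* Theorem 4.2(a) matches the dependence on $q$ and $\delta$ in Corollary 4.1. Parts (b) and (c) match the two exponents in Corollary 4.2(a). Part (b) also matches Corollary 4.2(b) jointly in the sampling period, horizon and confidence. It further shows that radius $O(h^{1/2})$ requires input of order $h^{-1/2}$, even without sampling. Part (d) and Corollary 4.2(c) identify $L_p^2=2\lambda$ as the threshold for a guaranteed vanishing radius.

*Why restoration is needed.* Take $f(x)=-x$, $g=p=1$, $X_0=X_0^\star=0$ and no uncertainty. Mode O does not use $p$, so its closed loop is the same as for $p=0$ and $\Lambda_\sigma=1$. Theorem 4.1, applied to the latter description, gives $\sup_t\|X_t\|_2=O(\sqrt h)$. Hence
$$
\mathsf W_2(\mathbb X_t,\mathbb X_t^\star)\longrightarrow\sqrt{(1-e^{-2t})/2}\qquad(h\to0).
$$
No analysis of the original controller can therefore give Corollary 4.2. Randomization is also necessary. If $\Lambda_\sigma=-1$ in this example, any deterministic sampled feedback produces a Dirac law.

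*Scope.* As in [1], the state is measured exactly and the input is not saturated. Mode M uses a stochastic integral along the measured path. With unmatched uncertainty and $K\ne0$, its version of Assumption 3 can be more restrictive than that of mode O. Our comparison with [1] concerns hypotheses and orders of growth, and we have not optimized numerical constants. The lower bounds are worst-case statements with degenerate nominal noise. They do not exclude faster convergence of the marginal laws for smooth elliptic models.

## 5 Conclusion

For contracting systems in the growth class of [1], with sub-exponential initial states, one tuning of $\mathcal L_1$-DRAC certifies radii linear in the Wasserstein order and logarithmic trajectory tubes. Under the conditions of Corollary 4.2, noise restoration recovers the nominal law uniformly in time despite matched drift and diffusion uncertainty. The exponents are optimal among sampled-data controllers in the worst case. Measurement noise, saturation and the boundary case $L_p^2=2\lambda$ are left open.

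## References

[1] A. Gahlawat, S. H. Karumanchi, N. Hovakimyan. $\mathcal L_1$-DRAC: Distributionally robust adaptive control. arXiv:2509.04619, 2025.

[2] N. Hovakimyan, C. Cao. *$\mathcal L_1$ Adaptive Control Theory.* SIAM, 2010.

[3] A. Gahlawat, V. Khatana, D. Wang, S. H. Karumanchi, N. Hovakimyan, P. Voulgaris. Wasserstein distributionally robust adaptive covariance steering. *IEEE CDC*, 2025.

[4] A. Hakobyan, A. Nazarians, A. Gahlawat, N. Hovakimyan, I. Kolmanovsky. Distributionally robust planning with $\mathcal L_1$ adaptive control. arXiv:2603.28758, 2026.

[5] A. Aboudonia, N. Hovakimyan. Distributionally robust and safe imitation learning. arXiv:2607.13436, 2026.

[6] V. Khatana, A. Gahlawat, N. Hovakimyan, P. Voulgaris. Distributionally robust adaptive iterative covariance steering for small-body proximity operations. arXiv:2610.12774, 2026.

[7] Q.-C. Pham, N. Tabareau, J.-J. Slotine. A contraction theory approach to stochastic incremental stability. *IEEE Trans. Automat. Control* 54, 2009.

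[8] J. Bouvrie, J.-J. Slotine. Wasserstein contraction of stochastic nonlinear systems. Preprint, 2019.

[9] S. Jafarpour, Z. Liu, Y. Chen. Probabilistic reachability analysis of stochastic control systems. arXiv:2407.12225, 2024.

[10] Z. Liu, S. Jafarpour, Y. Chen. Safety verification of nonlinear stochastic systems via probabilistic tube. arXiv:2503.03328, 2025.

[11] A. Mellone, G. Scarciotti. Output regulation of linear stochastic systems. arXiv:2104.11675, 2021.

[12] A. Mellone, G. Scarciotti. Stochastic relative degree and path-wise control of nonlinear stochastic systems. arXiv:2205.02759, 2022.

[13] P. Kokotović, H. K. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control.* Academic Press, 1986.

[14] M. Zakai. Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations. *Israel J. Math.* 5, 1967.

[15] I. Karatzas, S. E. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

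[16] M. Eisenmann, M. Kovács, R. Kruse, S. Larsson. Error estimates of the backward Euler–Maruyama method for multi-valued stochastic differential equations. *BIT* 62, 2022.

[17] L. C. G. Rogers, D. Williams. *Diffusions, Markov Processes and Martingales*, Vol. 2. Cambridge University Press, 2000.

# Appendices

## A Technical Results

**Lemma A.1.** *Let $q\ge2$ and $a\ge0$. Let $dZ=Z^\mu dt+Z^\sigma dV$ be an Itô process with $Z_0\in L_q$. Suppose that*
$$
2\langle Z,Z^\mu\rangle+(q-1)|Z^\sigma|^2\le-2a|Z|^2+2G
$$
*for a progressive process $G\ge0$. Then*
$$
\|Z_t\|_q^2\le e^{-2at}\|Z_0\|_q^2+2\int_0^te^{-2a(t-s)}\|G_s\|_{q/2}\,ds .
$$
*In particular,*
$$
\Big\|\int_0^tS\,dV\Big\|_q^2\le(q-1)\int_0^t\|S_s\|_q^2\,ds.\tag{A.1}
$$

*Proof.* Replacing $Z_t$ by $e^{at}Z_t$ reduces the claim to $a=0$. We may assume that the right side is finite. Let $\tau_j$ be the first time that $|Z_t|+\int_0^t|Z^\sigma|^2ds\ge j$.

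By Itô's formula, the drift of $|Z|^q$ is at most
$$
\tfrac q2|Z|^{q-2}\big(2\langle Z,Z^\mu\rangle+(q-1)|Z^\sigma|^2\big)\le q|Z|^{q-2}G .
$$
Put $y(t)=\mathbb E|Z_{t\wedge\tau_j}|^q$, which is bounded. For any $\varepsilon>0$, Hölder's inequality gives
$$
y(t)\le\bar y(t):=\varepsilon+y(0)+q\int_0^ty(s)^{1-2/q}\|G_s\|_{q/2}\,ds .
$$
Hence $(\bar y^{2/q})'\le2\|G_t\|_{q/2}$ almost everywhere. Integrate, let $\varepsilon\to0$, and let $j\to\infty$ using Fatou's lemma. For (A.1), take $Z_0=0$, $Z^\mu=0$, $a=0$ and $2G=(q-1)|S|^2$. ∎

## B Proof of Theorem 4.2

In every example, $g$ is the first coordinate vector. Let $\mathcal N$ be a standard normal variable and put $c_*=\mathbb P(|\mathcal N|\ge4)$.

**Lemma B.1.** *Let $dY=(-Y+U+a_t)dt+dW^1$, where $U$ is sampled and $|a_t|\le1$. For $t\in[t_i+T_s/2,t_{i+1}]$,*
$$
\mathbb P\big(|Y_t|\ge\sqrt{T_s}\,\big|\,\mathcal F_{t_i}\big)\ge c_* .
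$$
*If $a\equiv0$, then also $\mathbb P(|Y_t|>r\mid\mathcal F_{t_i})\ge\mathbb P(|\mathcal N|>2r/\sqrt{T_s})$ for all $r\ge0$.*

*Proof.* Variation of constants writes $Y_t$ as a sum of three terms. The first is $\mathcal F_{t_i}$-measurable. The second is a centered Gaussian, independent of $\mathcal F_{t_i}$, with variance $(1-e^{-2(t-t_i)})/2\ge T_s/4$. The third comes from $a$ and has modulus at most $T_s\le\sqrt{T_s}$. Both claims follow because, among intervals of a given length, the centered one has the largest Gaussian measure. ∎

**Proof of (a).** Take $n=2$, $d=1$, $f(x)=-x$, $p=0$, $X_0=0$ and $\Lambda_\sigma=(0,(1+x_2^2)^{\beta/2})^\top$. Then $X^\star\equiv0$. For every input, the second coordinate solves
$$
dY=-Y\,dt+(1+Y^2)^{\beta/2}dW .
$$
Its scale function maps onto $\mathbb R$, and its speed measure is finite, with density proportional to
$$
(1+y^2)^{-\beta}\exp\big(-(1+y^2)^{1-\beta}/(1-\beta)\big).
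$$
A regular scalar diffusion with these two properties converges in law to its normalized speed measure [17, Sec. V.54]. Integrating the density over $[r,r+1]$ gives
$$
\lim_{t\to\infty}\mathbb P(|Y_t|>r)\ge\exp(-C_\beta r^{1/\theta})\qquad(r\ge1).
$$
Taking $r=q^\theta$ gives $\liminf_t\|Y_t\|_q\ge e^{-C_\beta}q^\theta$. Taking $r=(\log(1/\delta)/(2C_\beta))^\theta$, for small $\delta$, gives a limiting probability of at least $\sqrt\delta>\delta$. ∎

**Proof of (b).** Take $n=d=1$, $f(x)=-x$, $p=0$, $\Lambda_\sigma=1$ and $X_0=0$, so that $X^\star\equiv0$. Lemma B.1 gives $\|X_{t_i}\|_q\ge\frac12\sqrt{T_s}\,\|\mathcal N\|_q\ge c\sqrt{qT_s}$.

Let $j=\lfloor T/T_s\rfloor$ and $\pi_r=\mathbb P(|\mathcal N|>2r/\sqrt{T_s})$. Successive conditioning gives $\mathbb P(\sup_{t\le T}|X_t|\le r)\le(1-\pi_r)^j$. If the left side is at least $1-\delta$, then $\pi_r\le2\delta/j\le1/2$. The Gaussian lower tail estimate then forces $r\ge c\sqrt{T_s\log(j/(2\delta))}$. Since $\log(T/(T_s\delta))\le3\log(j/(2\delta))$, the second claim follows after decreasing $c$.

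Finally, suppose that $\sup_t\|U_t\|_2\le u$ and $r=\sup_t\|X_t\|_2\le1$. Itô's formula gives
$$
\tfrac d{dt}\mathbb EX_t^2\ge1-2r^2-2ur\ge1-2(1+u)r .
$$
Since $\mathbb EX_t^2$ is bounded, $r\ge1/(2+2u)$. ∎

**Proof of (c).** Let $\tau=T_s^{1/4}$ and $J=\operatorname{diag}(1,\tau)$. Let $A=(A_1,A_2)$ be the Euclidean projection onto the closed unit disc centered at $(0,-1)$. Take
$$
f(x)=-x-JA(Jx/\tau^2),\qquad p=0,\qquad\Lambda_\sigma=(1,0)^\top,\qquad X_0=0 .
$$
The map $A$ is monotone and Lipschitz, with $|A|\le2$ and $A(0)=0$. Thus Assumption 1 holds with $\lambda=1$ and $\Delta_f=2$, and $X^\star\equiv0$. Since $|A_1|\le1$, Lemma B.1 applies to the first coordinate $X^1$.

Put $z=X^1/\tau^2$ and $y=X^2/\tau$. Then
$$
\dot y=-y+\psi,\qquad\psi=-A_2(z,y)=1-\frac{1+y}{\max\{1,\sqrt{z^2+(1+y)^2}\}} .
$$
Since $\psi\ge0$, we have $y\ge0$. Hence $\psi\le1$, and so $y\le1$. Whenever $|z|\ge1$, it follows that $\psi\ge1-2/\sqrt5>1/10$. Lemma B.1 therefore gives $\mathbb E\psi_s\ge c_*/10$ on the second half of every sampling period.

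For $t\ge2$, these half-periods occupy measure at least $1/2$ in $[t-2,t]$. Therefore
$$
\mathsf W_1(\mathbb X_t,\mathbb X_t^\star)\ge\tau\,\mathbb Ey_t=\tau\int_0^te^{-(t-s)}\mathbb E\psi_s\,ds\ge\frac{c_*}{20e^2}\,T_s^{1/4}.\qquad∎
$$

**Proof of (d).** Write the state as $(z,y)\in\mathbb R\times\mathbb C\cong\mathbb R^3$. Take $d=2$, $f(x)=-x$ and initial state $(0,1)$. Choose $\varepsilon\in(0,1)$ with $2(1+\varepsilon^2)\le L^2$. Put $k(z)=1-\varepsilon\min\{|z|,1\}$, and let $A_0$ be the projection onto the unit disc of $\mathbb C$.

Let the first column of $p$ be zero, and let its second column be $(0,\sqrt2\,\mathrm i\,k(z)A_0(y))$. Then $|p|\le\sqrt2$, and $p$ is Lipschitz with constant at most $\sqrt{2(1+\varepsilon^2)}\le L$. Let $\Lambda_\sigma$ have a single nonzero entry, equal to $1$, in position $(1,1)$. The true system is
$$
dz=(-z+U)\,dt+dW^1,\qquad dy=-y\,dt+\sqrt2\,\mathrm i\,k(z)A_0(y)\,dW^2 .
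$$
The process
$$
y_t=\exp\Big(-\int_0^t\big(1-k(z_s)^2\big)ds+\sqrt2\,\mathrm i\int_0^tk(z_s)\,dW^2_s\Big)
$$
stays in the unit disc. By Itô's formula it solves the second equation, whose solution is unique. In the nominal system $z^\star\equiv0$, so the same formula gives $|y_t^\star|\equiv1$.

In the true system, $1-k(z)^2\ge\varepsilon\min\{|z|,1\}$. By Lemma B.1, the integral of $\min\{|z|,1\}$ over $[t_i,t_{i+1}]$ has conditional mean at least $c_*T_s^{3/2}/2$ given $\mathcal F_{t_i}$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$
\mathbb E|y_{t_{i+1}}|\le\big(1-\varepsilon c_*T_s^{3/2}/4\big)\,\mathbb E|y_{t_i}| .
$$
As $|y_t|$ is nonincreasing, $\mathbb E|y_t|\to0$. The function $(z,y)\mapsto|y|$ is $1$-Lipschitz, so $\mathsf W_1(\mathbb X_t,\mathbb X_t^\star)\ge1-\mathbb E|y_t|\to1$. ∎
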